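# STABLE REPRESENTATION SYSTEMS FOR UNIONS OF STEM AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a positive sample of a language must be if it is still to be decoded correctly after further positive samples are added. The alphabet is fixed and has at least two letters, and automata may have missing transitions. For deterministic stem automata with $n$ states, the optimal worst-case size is $\Theta(n^2)$. For unions of two of them it is at least exponential. For unions of $m$ of them, with $m$ large, it is $2^{(n+1)^{2^{m\pm O(1)}}}$, and it becomes a tower of height $m\pm O(1)$ if nondeterminism is allowed. The growth in $m$ occurs already for the language of all words.

## 1. Stable representation systems

A language can be named by a few of its own words. Haraguchi and Iimori [6] formalized this by a diagram

$$\mathcal C \underset{g}{\overset{f}{\rightleftarrows}} D^+ ,$$

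where $\mathcal C$ is a class of languages, $D^+$ is the class of finite sets of words, and $f,g$ are total recursive functions with $f(x)\subseteq x$ and $g(f(x))=x$. The diagram is a *representation system* (R.S.), and a finite subset of $x$ is a *text* of $x$.

They showed that the regular languages have no R.S., and they constructed one for stem automata. They also observed that their system, unlike Gold's system of signed samples [5], may fail when the sample is enlarged, and they attributed this to the lack of negative samples. We study the cost of restoring Gold's property with texts alone.

DEFINITION 1. An R.S. is *stable* if $g(d)=x$ for every finite $d$ with $f(x)\subseteq d\subseteq x$.

Fix an alphabet $\Sigma\supseteq\{a,b\}$ of $k$ letters. Constants may depend on $k$.

DEFINITION 2. A *stem automaton* has states $0,\dots,N-1$, initial state $0$, and the single final state $N-1$. For each $i<N-1$ it has exactly one arc $i\to i+1$, and the labels of these arcs spell its *stem*. Every other arc is a *return arc* $i\to j$ with $j\le i$. The automaton is *deterministic* if each state has at most one arc for each letter.

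We omit the end marker of [6], and we allow missing transitions, as the examples of [6] do.

Let $\mathbf{STEM}_m$ be the class of unions of between one and $m$ languages of deterministic stem automata. Define $\mathbf{NSTEM}_m$ in the same way without determinism. The *size* of a language in either class is the least $n$ for which it is such a union with at most $n$ states in each automaton.

Put $\|d\|=\sum_{w\in d}(|w|+1)$. Let $T_m(n)$ be the least value, over all stable R.S. of $\mathbf{STEM}_m$, of the maximum of $\|f(x)\|$ over languages of size at most $n$. Define $T'_m(n)$ likewise for $\mathbf{NSTEM}_m$. Write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

In Section 2, we show that $T_1(n)=\Theta(n^2)$, so the loss of stability in [6] can be avoided. We also prove upper bounds for all $m$.

In Section 3, we show that $T_2(n)$ is already at least exponential, and then prove our main lower bounds. Together with Section 2, they give a constant $c$ such that, for all $m\ge c$ and $n\ge1$,

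$$2^{(n+1)^{2^{m-c}}}\le T_m(n)\le 2^{(n+1)^{2^{m+c}}},\qquad \exp_{m-c}(n)\le T'_m(n)\le \exp_{m+c}(n).$$

The lower bounds hold for the number of words in the text, and they do not use the computability of $f$ or $g$.

The closest earlier work is as follows. A word is accepted by only finitely many stem automata, so theorems of Angluin [1] and Wright [12] imply that these classes are identifiable in the limit from positive data. Those theorems give no bound on the sample. De la Higuera [4] studied polynomial bounds for signed samples and ruled them out for general nondeterministic automata. Mansouri, Pour, Velegkas and Zilles [8] give a family of deterministic automata with $\ell+1$ states in which $\Sigma^*$ needs $2^\ell-1$ positive samples. For the related task of generation, Arenas, Barceló, Cofré and Kozachinskiy [2] prove a lower bound $2^{n^m}$ for families of $m$ automata with $O(n\log m)$ states. In the last two results all the automata have a prescribed size. In ours only the target does, and the faster growth comes from competitors whose sizes build on one another.

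Our constructions borrow combination locks from Moore [9], divisibility counters from Stockmeyer and Meyer [11], and the recursion of Sylvester's sequence. Using one long word to measure out a longer one is also familiar from the work of Meyer and Stockmeyer.

## 2. Fundamental Results

All our lower bounds rest on the following form of Angluin's tell-tale condition [1].

LEMMA 1. *In a stable R.S., if $y\subsetneq x$ both belong to the class, then $f(x)$ contains a word of $x\setminus y$.*

PROOF. Otherwise $d=f(x)\cup f(y)$ is a text of both languages, and $x=g(d)=y$. ∎

THEOREM 1. *$T_1(n)=\Theta(n^2)$. The upper bound is attained with $f$ and $g$ computable in polynomial time.*

PROOF. Let $x$ be accepted by a deterministic stem automaton with stem $w=w_1\cdots w_{n-1}$. Let $f(x)$ consist of $w$ and the word

$$w_1\cdots w_i\,\sigma\,w_{j+1}\cdots w_{n-1}$$

for each return arc $i\xrightarrow{\sigma}j$. Then $\|f(x)\|=O(n^2)$.

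Suppose $f(x)\subseteq d\subseteq x$. The stem is the unique shortest word of $d$. Let $\sigma$ be a letter that does not label a stem arc out of $i$. A return arc $i\xrightarrow{\sigma}j$ exists exactly when some word of $d$ begins with $w_1\cdots w_i\sigma$. In that case the shortest such word has $n-1-j$ further letters, which determines $j$. Thus $d$ determines the automaton in polynomial time. In particular $x$ has only one such automaton, so $f$ is well defined.

For the lower bound, take the stem $a^{n-1}$ with a $b$-arc from every state to $0$. Deleting any $b$-arc gives a proper sublanguage, so by Lemma 1 the words of $f(x)$ use all these arcs. Each use of the arc from $i$ adds $i+1$ to the length of an accepted word. Hence $\|f(x)\|\ge n(n+1)/2$. ∎

A stem automaton with $N$ states accepts no word shorter than $N-1$. In a union, therefore, the short words must be covered by the small automata. This gives the upper bounds.

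THEOREM 2. *There is a constant $c$ such that, for all $m,n\ge1$,*

$$T_m(n)\le 2^{(n+1)^{2^{m+c}}},\qquad T'_m(n)\le\exp_{m+c}(n).$$

PROOF. Statements in brackets refer to $\mathbf{NSTEM}_m$. Let $x$ have size $n$, and put $B=(n+1)^{2^{m-1}}$ [$B=\exp_{m-1}(2n)$]. Order words by length and then lexicographically. Consider all unions $y'$ of at most $m$ stem automata of the relevant kind with at most $B$ states each, including the empty union. Let $f(x)$ consist of the least words of the nonempty sets $x\setminus y'$. This set is computable from $x$.

We claim that

$$f(x)\subseteq y\ \Longrightarrow\ x\subseteq y\qquad\text{for every } y \text{ in the class.}\tag{1}$$

Suppose $x\not\subseteq y=y_1\cup\dots\cup y_m$, where the automata have $n_1\le\dots\le n_m$ states. For $0\le i\le m$, let $v_i$ be the least word of $x\setminus(y_1\cup\dots\cup y_i)$. Some component of $x$ is not covered by $y_1,\dots,y_i$. Its product with complete deterministic automata for these languages shows that $|v_i|<Q_i$, where

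$$Q_i=n\prod_{j\le i}(n_j+1)\qquad\Big[\,Q_i=n\prod_{j\le i}2^{n_j}\Big].$$

Take the least $i$ such that $i=m$ or $n_{i+1}>Q_i$. The later automata accept no word as short as $v_i$, so $v_i\notin y$. For $j<i$ we have $n_{j+1}\le Q_j$, and hence

$$Q_{j+1}+1\le (Q_j+1)^2\qquad\big[\,2Q_{j+1}\le 2^{2Q_j}\big].\tag{2}$$

Since $Q_0=n$, it follows that $n_1,\dots,n_i\le B$. Thus $v_i\in f(x)\setminus y$, which proves (1).

Given $d$, the decoder lists the unions of at most $m$ automata that contain $d$ and whose stems are no longer than the longest word of $d$. If one of these languages is contained in all the others, it returns that one. Otherwise it returns a fixed language.

Suppose $f(x)\subseteq d\subseteq x$. Discarding from $x$ the automata with longer stems leaves a union containing $d$, which equals $x$ by (1). So $x$ is on the list, and by (1) it is the least member.

Finally, there are at most $(1+B2^{kB^2})^m$ unions $y'$, and each word of $f(x)$ is shorter than $n2^{mB}$. Since $m,n\le B$, we obtain $\|f(x)\|\le 2^{(k+3)B^3}$, which gives both bounds. ∎

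REMARK. Without stability, both classes have texts of size polynomial in $m$ and $n$. A finite member has at most $m$ words and serves as its own text. An infinite member contains a set $uv^*w$ with $v$ nonempty and $|uvw|=O(n)$. Take the words $uv^ew$ with exponents $0,1,\dots$, letting the subsequent gaps be $1$ or $2$ according to the bits of a description of $x$, padded to at least $m$ bits. The lengths of these words reveal the description.

## 3. Unions of Stem Automata

Put $\Delta=\{a,b\}$, and write $L(A)$ for the language of $A$.

FACT. *For $v\in\Delta^*$, each of $\{v\}$, $v\Delta^*$, $\Delta^*v$ and $\Delta^*v\Delta^*$ is accepted by a deterministic stem automaton with stem $v$. The same holds with $\Sigma$ in place of $\Delta$.*

The first two cases are immediate. For $\Delta^*v$, use the string-matching automaton [7], whose state is the length of the longest suffix of the input that is a prefix of $v$. For $\Delta^*v\Delta^*$, make its last state absorbing.

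To apply Lemma 1, we construct many languages $y_u\subseteq x$ such that the sets $x\setminus y_u$ are nonempty and pairwise disjoint. We begin with two automata.

THEOREM 3. *Let $m\ge2$ and $N\ge1$. There is $x\in\mathbf{STEM}_2$ of size at most $5N+4$ such that $|f(x)|\ge2^N$ in every stable R.S. of $\mathbf{STEM}_m$ or $\mathbf{NSTEM}_m$.*

PROOF. Put $\theta=(a^4b)^Na$ and $\tau=bb\theta$. Let $A$ have stem $\theta$, an $a$-loop at each state whose outgoing stem arc is labelled $b$, and a $b$-arc to $0$ from every other state. Over $\Delta$, its only missing arc is the $a$-arc at the last state. Put $x=L(A)\cup\Delta^*\tau$.

The word $bb$ takes every state of $A$ to $0$. So if $v\tau\notin L(A)$, then $A$ is blocked inside $v$. Looking at its last visit to $0$, we can write

$$v=v'\,a^{R_1}b\cdots a^{R_N}b\,aa\,v'',\qquad R_i\ge4,\tag{3}$$

where $v'$ is empty or ends in $b$. This factorization is determined by $v$.

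For $u\in\{0,1\}^N$, construct $C_u$ as follows. Its stem begins with $a^J$, where $J=2N+4$, and the state $J$ is the initial state of a copy of the automaton for $\Delta^*\tau$. The $b$-arcs from $0,1,2,3$ go to $0$. For $0\le i<N$ and $\gamma\in\{0,1\}$, the $b$-arc from $2i+4+\gamma$ goes to $2i+2$ if $\gamma=u_{i+1}$, and to $2i+4$ otherwise. Then $y_u=L(A)\cup L(C_u)$ is contained in $x$.

Let $v\tau\in x\setminus y_u$. Then (3) holds, and $C_u$ does not reach $J$ while reading $v$. After $v'$ it is in an even state. From state $2i$, a block $a^Rb$ with $R\ge4$ leads to an even state at least $2i+2$, with equality only if $R=4+u_{i+1}$. After the $N$ blocks the state is at most $2N$, since otherwise $aa$ would reach $J$. Hence the blocks start from state $0$, and $R_i=4+u_i$ for all $i$. So $v$ determines $u$, and the sets $x\setminus y_u$ are disjoint.

They are also nonempty. The word $a^{4+u_1}b\cdots a^{4+u_N}b\,aa\,\tau$ blocks $A$, and $C_u$ rejects it because it has not reached $J$ when $\tau$ begins. Lemma 1 completes the proof. ∎

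For large $m$, the difficulty is that a big stem automaton cannot accept as soon as it detects something. It needs many more letters to climb to its final state. We arrange for the smaller automata to cover all words in which those letters are missing. The following device keeps track of this.

DEFINITIONS. Let $\Gamma=\{0,1,\mu\}$. We call $0$ and $1$ *digits*, and give $\mu$ the numerical value $2$.

A *monitor of size $N\ge2$* is an automaton over $\Gamma$, without final states, such that

1. its states are among $0,\dots,N-1$, and $0$ is initial,
2. every arc $q\to q'$ has $q'\le q+2$, and
3. certain pairs $(q,\gamma)$ of a state and a letter are designated *alarms*.

It is *deterministic* if each pair has at most one arc and no alarm has an arc. It *raises an alarm* at a letter $\gamma$ of $w$ if some run on the preceding prefix ends in a state $q$ for which $(q,\gamma)$ is an alarm. The word $w$ *passes* the monitor if no alarm is raised and no run reads the whole of $w$.

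SIMULATOR $S(M,\nu)$.

Define a morphism $h:\Gamma^*\to\Delta^*$ by $h(\gamma)=a^{12+2\gamma}b$. Let $M$ be a monitor of size $N$, let $\nu\ge0$, and put $J=6N+12$. The automaton $S(M,\nu)$ has stem $a^{J+\nu}$, an $a$-loop at its last state, and the following $b$-arcs:

- $6q+12+2\gamma\to 6q'$ for each arc $q\xrightarrow{\gamma}q'$ of $M$;
- $6q+12+2\gamma\to 1$ for each alarm $(q,\gamma)$;
- a loop at each odd state below $J$;
- an arc to $J$ from each state at least $J$.

These are return arcs, because $q'\le q+2$. The numbers $6q+12+2\gamma$ are distinct, even and smaller than $J$. So $S(M,\nu)$ is a stem automaton, and it is deterministic if $M$ is.

LEMMA 2. *Let $S=S(M,\nu)$ and $w\in\Gamma^*$.*

(a) *$L(S)\subseteq\Delta^*a^\nu$.*

(b) *If $w$ passes $M$, then $S$ accepts no word $h(w)a^i$.*

(c) *If $M$ raises an alarm at a letter of $w$ followed by at least $N$ letters, then $S$ accepts $h(w)a^i$ for all $i\ge\nu$.*

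(d) *If $w$ does not pass $M$, then $S$ accepts $h(w)a^i$ for all $i\ge J+\nu$.*

PROOF. Every $b$-arc ends at a state at most $J$, which gives (a).

From $6q$, the block $h(\gamma)$ leads exactly to the states $6q'$ with $q\xrightarrow{\gamma}q'$, and also to $1$ if $(q,\gamma)$ is an alarm. So if $w$ passes $M$, no run of $S$ reads all of $h(w)$. This gives (b).

Each block has an even number of $a$'s, at least twelve. From state $1$, a run therefore gains at least twelve states per block until it reaches $J$. After that it is never blocked and never falls below $J$. Since $1+12N\ge J$, we obtain (c).

If $w$ does not pass $M$, then an alarm is raised or some run of $M$ survives. In either case some run of $S$ reads all of $h(w)$, and $a^i$ takes it to the last state. This gives (d). ∎

MONITORS $M(j,p)$ AND $M'(j,t)$.

The deterministic monitor $M(j,p)$ has size $2p+2j+2$. Its states, in increasing order, are

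$$o,\quad \alpha_1,\dots,\alpha_p,\quad \rho_1,\dots,\rho_{j+1},\quad \beta_1,\dots,\beta_p,\quad \pi_1,\dots,\pi_j .$$

On either digit it has the arcs

$$o\to\alpha_1\to\dots\to\alpha_p\to\alpha_1,\qquad \rho_{j+1}\to\beta_1\to\dots\to\beta_p\to\beta_1 .$$

On $\mu$ it has the arcs

$$o\to o,\qquad \alpha_p\to\rho_1\to\dots\to\rho_{j+1}\to o,\qquad \beta_p\to\pi_1\to\dots\to\pi_j .$$

Every pair without an arc is an alarm, except $(\pi_j,0)$ and $(\pi_j,1)$. Thus a word passes $M(j,p)$ exactly when it has a prefix

$$\mu^{e_0}\,z_1\mu^{e_1}\cdots z_{i-1}\mu^{e_{i-1}}\,z_i\,\mu^{j+1}\,z_{i+1}\,\mu^{j}\,\delta,\tag{4}$$

where $i\ge1$, $e_0\ge0$, $e_1,\dots,e_{i-1}\ge j+2$, $\delta$ is a digit, and $z_1,\dots,z_{i+1}$ are nonempty digit strings with lengths divisible by $p$. We call $z_{i+1}$ the *$j$-th key* of the word.

For the nondeterministic monitor $M'(j,t)$, let $t\ge\max(j,9)$ and $p=1+t(t+1)/2$. Start from $M(j,p)$, replace the arcs $\beta_p\to\beta_1$ by loops, and add states $\beta'_2,\dots,\beta'_p$. Cut $\{2,\dots,p\}$ into intervals with $1,2,\dots,t$ elements. For each interval $[l,l']$, add on either digit the arcs

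$$\beta_{l-1}\to\beta'_l\to\dots\to\beta'_{l'}\to\beta'_l .$$

The new states have no $\mu$-arcs. For $e\in[l,l']$, the pair $(\beta'_e,\mu)$ is an alarm exactly when $l'-l+1$ does not divide $e$.

Double the numbers of the old states, and give $\beta'_e$ the number just below that of $\beta_e$. This yields a monitor of size $4(p+j+1)\le3t^2$.

In state $\beta'_e$, the number of digits of the key read so far is congruent to $e$ modulo $l'-l+1$. So the passing words are again described by (4), except that the key must now have length at least $p$ and divisible by $\operatorname{lcm}(1,\dots,t)$. We shall use the bound $\operatorname{lcm}(1,\dots,t)\ge2^t$ for $t\ge9$ (Nair [10]).

THE SEQUENCE $M_1,M_2,\dots$

Fix an integer $s\ge2$. We choose monitors $M_j$, of sizes $N_j$, and even numbers $P_j$.

*Deterministic case.* Put

$$p_1=8s,\qquad P_j=p_1\cdots p_j,\qquad p_{j+1}=P_j/4-1,\qquad M_j=M(j,p_j).$$

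Since $p_{j+1}$ is odd and $P_j=4p_{j+1}+4$, the $p_j$ are pairwise coprime. Since $P_{j+1}\ge P_j^2/8$, we have $P_j\ge 8s^{2^{j-1}}$. Also $N_1=16s+4$ and $N_{j+1}=P_j/2+2j+2$.

*Nondeterministic case.* Put

$$t_j=8\exp_{j-1}(s),\qquad P_j=2^{t_j}=\exp_j(s)^8,\qquad M_j=M'(j,t_j).$$

Here $N_{j+1}\le192\exp_j(s)^2$ for $j\ge0$.

In both cases,

$$N_1\le192s^2,\qquad N_{j+1}\le P_j\quad(j\ge1).\tag{5}$$

LEMMA 3. *Suppose that $w$ passes $M_1,\dots,M_j$. Then its $j$-th key has length at least $P_j$. Moreover, either $w$ passes $M_{j+1}$, or $M_{j+1}$ raises an alarm at a letter followed by at least $N_{j+1}$ letters.*

PROOF. In the nondeterministic case, the length of the key is a positive multiple of $\operatorname{lcm}(1,\dots,t_j)\ge P_j$.

In the deterministic case, disregard any initial $\mu$'s. The $j$-th key follows the first maximal string of $\mu$'s of length at most $j+1$. So for $j'\le j$ it occurs no later than the $j'$-th key, and by (4) its length is divisible by $p_{j'}$. By coprimality, its length is divisible by $P_j$.

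For the second assertion, consider the string $\mu^{j+1}$ before the $j$-th key. It is preceded by a digit, so any run of $M_{j+1}$ that reaches it is in a state $\alpha_e$, $\beta_e$ or $\beta'_e$. None of these states has a path labelled by $\mu^{j+1}$ followed by a digit:

- from an $\alpha$-state, at least $j+2$ letters $\mu$ are needed before the next digit;
- from a $\beta$-state, no digit can be read after a $\mu$;
- from a $\beta'$-state, no $\mu$ can be read.

Hence no run reads the first letter of the key. If $w$ does not pass $M_{j+1}$, an alarm is therefore raised at or before that letter. It is followed by at least $(P_j-1)+j+1$ letters, and this is at least $N_{j+1}$ by (5). ∎

We can now prove the main theorem.

THEOREM 4. *There is a constant $c$ such that the following holds for all $m\ge c$ and $n\ge1$.*

(a) *Some $x\in\mathbf{STEM}_m$ of size at most $n$ has $|f(x)|\ge 2^{(n+1)^{2^{m-c}}}$ in every stable R.S. of $\mathbf{STEM}_m$.*

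(b) *Some $x\in\mathbf{NSTEM}_m$ of size at most $n$ has $|f(x)|\ge\exp_{m-c}(n)$ in every stable R.S. of $\mathbf{NSTEM}_m$.*

*For $n=1$, one may take $x=\Sigma^*$ in both statements.*

PROOF. Fix $s\ge2$ and $r\ge1$. Take $M_1,\dots,M_r$ from the appropriate case, and put $\nu=6N_1+12$ and $\ell=P_r/2$.

*The languages.* Let $F$ be the set of words of $\Delta^*$ that are not of the form $h(w)a^i$. It is the union of $\Delta^*a^{17}b\Delta^*$ and the languages

$$a^eb\Delta^*,\qquad \Delta^*ba^eb\Delta^*\qquad(0\le e\le16,\ e\ne12,14,16).$$

By the Fact, these are accepted by 29 deterministic stem automata with at most 19 states each.

For $u\in\{0,1\}^\ell$, let $K_u$ be the deterministic monitor of size $\ell$ with arcs $i-1\xrightarrow{u_i}i$ for $1\le i<\ell$, and alarms $(i-1,\gamma)$ for $1\le i\le\ell$ and $\gamma\ne u_i$. A word passes $K_u$ exactly when it begins with $u$. Define

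$$x=F\cup L(S(M_1,0))\cup\Delta^*a^\nu,$$

$$y_u=F\cup L(S(M_1,0))\cup\bigcup_{j=2}^{r}L(S(M_j,\nu))\cup L(S(K_u,\nu)).$$

The language $x$ is a union of 31 automata, each with at most $\nu+1\le1152s^2+13$ states. Each $y_u$ is a union of $r+30$ automata, and $y_u\subseteq x$ by Lemma 2(a).

*The sets $x\setminus y_u$ are disjoint.* A word of $x\setminus y_u$ lies in $\Delta^*a^\nu$ but not in $F$. So it has a unique expression $h(w)a^i$, and $i\ge\nu$. By Lemma 2(d), applied to $S(M_1,0)$, the word $w$ passes $M_1$. By Lemma 3 and Lemma 2(c), it then passes $M_2,\dots,M_r$ in turn. Hence $|w|\ge P_r=2\ell$.

If $w$ did not begin with $u$, then $K_u$ would raise an alarm within the first $\ell$ letters, and $S(K_u,\nu)$ would accept $h(w)a^i$ by Lemma 2(c). So $w$ begins with $u$, and the word determines $u$.

*The sets $x\setminus y_u$ are nonempty.* Let $E\ge\ell$ be a common multiple of the parameters $p$ of $M_1,\dots,M_r$ and, in the nondeterministic case, of $1,\dots,t_r$. By (4), the word

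$$w=u\,0^{E-\ell}\,\mu^{r+1}\,0^E\mu^{r}\,0^E\mu^{r-1}\cdots0^E\mu\,0$$

passes $M_1,\dots,M_r$. It also passes $K_u$. By Lemma 2(b), $h(w)a^\nu\in x\setminus y_u$.

Lemma 1 now gives

$$|f(x)|\ge2^{P_r/2}\qquad\text{whenever } m\ge r+30.\tag{6}$$

*Large $n$.* Put $s=\lceil(n+1)^{1/4}\rceil$ and $r=m-30$. There is a constant $n_0>1$ such that $1152s^2+13\le n\le2^s$ for all $n\ge n_0$. For such $n$, the language $x$ has size at most $n$. In the deterministic case,

$$P_r/2\ge s^{2^{r-1}}\ge(n+1)^{2^{m-33}}.$$

In the nondeterministic case,

$$2^{P_r/2}\ge\exp_{r+1}(s)\ge\exp_{m-30}(n).$$

So (6) proves both statements for $n\ge n_0$.

*Small $n$.* Take $s=2$, so that $\nu$ is a constant. The set $G=\Sigma^*\setminus\Delta^*a^\nu$ is the union of the $2\nu+k-2$ deterministic stem languages

$$\{a^i\},\quad\Delta^*ba^i\quad(0\le i<\nu),\qquad \Sigma^*\sigma\Sigma^*\quad(\sigma\in\Sigma\setminus\Delta).$$

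Put $r=m-(2\nu+k+28)$. Then $y_u\cup G$ is a union of $m$ automata, and its complement in $\Sigma^*$ is exactly $x\setminus y_u$. By Lemma 1,

$$|f(\Sigma^*)|\ge2^{P_r/2}.$$

This is at least $2^{2^{2^{r-1}}}$ in the deterministic case, and at least $\exp_{r+1}(2)$ in the nondeterministic case. Since $\Sigma^*$ has size $1$ and $m-r$ is a constant, enlarging $c$ proves both statements for all $n<n_0$. ∎

Theorems 2 and 4 give the bounds announced in Section 1. We have not tried to minimize $c$, and for $2\le m<c$ we claim only the exponential lower bound of Theorem 3.

The proofs also settle a covering question. Crittenden and Vanden Eynden [3] proved that $m$ residue classes covering $1,\dots,2^m$ cover all the integers. For stem automata, the corresponding threshold is doubly exponential.

COROLLARY. *If $m$ deterministic stem automata together accept every word of length less than $2^{2^m}$, then they accept every word. There is a constant $c$ such that, for $m\ge c$, this statement is false with $2^{2^{m-c}}$ in place of $2^{2^m}$.*

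PROOF. Apply the proof of (1) with $x=\Sigma^*$ and $n=1$. If some word is missed, then so is $v_i$, and (2) gives $|v_i|<Q_i<2^{2^m}$. For the second assertion, the union $y_u\cup G$ misses some word, and every word it misses has length at least $P_r\ge2^{2^{r-1}}$. ∎
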